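# An Exponential Bound on Operations and Bit Size for Smallest Enclosing Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact test whether a point lies in the smallest ellipsoid enclosing $O(d^2)$ given points in $d$-space. The model is the randomized real RAM, which accesses its input only through the four arithmetic operations and comparisons (no roots, no rounding). Suppose that, on rational coordinates with $L$ bits, an algorithm performs an expected number of at most $TL^{\alpha}$ operations and produces only numbers with at most $SL^{\beta}$ bits, where $\alpha<1$ and $\beta$ are constants. We prove unconditionally that

$$TS\ \ge\ 2^{\Omega(d^2)} .$$

Thus, in this model, the problem has no strongly polynomial algorithm, and $T$ and $S$ cannot even both be subexponential in its combinatorial dimension $d(d+3)/2$.

When the size of the numbers is disregarded, we show, assuming the $\tau$-conjecture of Shub and Smale, that the worst-case expected number of operations on real input is at least

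$$2^{d^{2-o(1)}} ,$$

while known methods achieve $2^{O(d^2)}$. Both lower bounds extend to finding a basis, and to the largest ellipsoid inside a polytope.

KEYWORDS: computational geometry, LP-type problems, smallest enclosing ellipsoid, strongly polynomial algorithms, real RAM, lower bounds.

## 1 Introduction

The ellipsoid of least volume containing $n$ points in $d$-space, their Löwner–John ellipsoid, is a standard tool in convexity, optimization and statistics. Its volume can be approximated within relative error $\varepsilon$ in time polynomial in $n$, $d$ and $\log(1/\varepsilon)$ [KhT, Kha]. The exact problem has a combinatorial side. The ellipsoid is determined by at most $\delta=d(d+3)/2$ of the points, a *basis*, and one would like to find a basis with a number of operations that depends on $n$ and $d$ only. For fixed $d$, expected linear time suffices [Wel], and in the plane the exact primitives are known explicitly [GäS].

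Matoušek, Sharir and Welzl [MSW] placed this problem in their class of LP-type problems, beside linear programming and smallest enclosing balls. They reduce it to small instances, with about $\delta$ constraints each, whose number is subexponential in $\delta$. For linear programs, and by Gärtner's work [Gär] for balls, the small instances are cheap enough to keep the total subexponential. For ellipsoids, [MSW] had only general methods for polynomial inequalities, and a subexponential bound was left open. Linear programming has recently been given a strongly polynomial algorithm (by OpenAI in 2026; see [LTF] for an account and a faster version). One might expect the ellipsoid, a smooth convex problem with fast approximation algorithms, to follow.

We show that it does not. We use the usual model for strongly polynomial algorithms (see, e.g., [LTF]), in which input numbers are accessed by arithmetic operations and comparisons only. Fix constants $\alpha<1$ and $\beta$. Suppose that an algorithm handles $2d^2$ points, with rational $L$-bit coordinates, using expected $TL^\alpha$ operations on numbers of at most $SL^\beta$ bits. Then

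$$TS\ge 2^{\Omega(d^2)}=2^{\Omega(\delta)}$$

(Theorem 6). This needs no unproved hypothesis. Some restriction on $\alpha$ is to be expected. With polynomially many operations in $L$ one can recover the binary encoding of the input by continued fractions, so the same statement for all $\alpha$ would separate P from PSPACE.

In the pure unit cost model of [MSW], an unconditional superpolynomial bound would separate P from NP over the reals. Here we give a reduction instead. An algorithm with expected $T$ operations yields an integer polynomial with $2^{d^{2-o(1)}}$ integer roots which can be evaluated in $Td^{O(1)}$ steps (Theorem 11). Under the $\tau$-conjecture [ShS], the fourth problem on Smale's list [Sma], this gives

$$T\ge 2^{d^{2-o(1)}} .$$

Since $2^{O(d^2)}$ operations suffice, the exponent is then determined up to a factor $d^{o(1)}$, and the subexponential bound of [MSW] does not extend to ellipsoids.

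Let us relate this to earlier work. Hochbaum [Hoc] showed that the cost of approximating nonlinear optima must grow with the accuracy; that argument does not apply to a decision problem such as ours, which has a bound depending on $d$ alone. Algebraic degrees of optima were studied by Bajaj [Baj], for semidefinite programs in [NRS], and for the determinant maximization problems that we use in [StU]. Following a computation path to a polynomial that vanishes on a hypersurface is a classical method [CSS, ShS]. A large degree gives a lower bound at once in Koiran's weak model [Koi], which charges for degrees. A bound on bit size is more permissive: degree $\Delta$ costs about $\Delta L$ bits, which is below $L^2$ on long inputs. We therefore have to catch the algorithm on a short input. For this we use the determinant method of Bombieri and Pila [BoP]. The two constructions borrow Strassen's degeneration of matrix multiplication [Str] and the graphs of Ruzsa and Szemerédi [RuS].

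Section 2 fixes the model. Section 3 proves the unconditional bound, apart from a degree estimate which occupies Section 4. Section 5 treats the unit cost model and inscribed ellipsoids.

## 2 Notation and Basics

For a finite set $P$ which affinely spans $\mathbb R^d$, let $E(P)$ be the unique ellipsoid of least volume containing $P$. A *basis* of $P$ is a minimal subset with the same ellipsoid.

An *instance* in dimension $d$ is a list of at most $2d^2$ points, forming such a set $P$ and one further point $q$. An algorithm must answer "inside" if $q$ is interior to $E(P)$, and "outside" if $q\notin E(P)$. On the boundary it may give either answer, but it must keep to its resource bounds. Every basis of $P\cup\{q\}$ avoids $q$ in the first case and contains $q$ in the second. Hence our lower bounds also apply to finding a basis.

Algorithms use the constants $0$ and $1$, the operations $+,-,\times,/$, sign tests, and random bits. They never err, and they may be chosen separately for each $d$. Each input coordinate is a single number; its numerator and denominator are not supplied. The *size* of a reduced fraction $a/b$ is $\log_2\max\{|a|,|b|,2\}$.

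We say that a positive definite matrix $A$ *describes* the ellipsoid $\{x: x^TAx\le1\}$. The following is the easy direction of John's criterion [Joh, Bal].

**Lemma 1** *Let $P=-P$, let $A$ be positive definite, and let $p^TAp=1$ for all $p\in P$. If $A^{-1}=\sum_{p}\lambda_p\,pp^T$ with all $\lambda_p\ge0$, then $A$ describes $E(P)$.*

**Proof.** By uniqueness $E(P)$ is centered at the origin, so it is described by some $A'$. Then $\operatorname{tr}(A^{-1}A')\le\sum\lambda_p=\operatorname{tr}(A^{-1}A)=d$. The inequality of the means gives $\det A'\le\det A$. □

In particular, we can *pad* such a set to a higher dimension by adding the new unit vectors and their negatives; this replaces $A$ by $A\oplus I$. To avoid square roots we use an extra coordinate, with unit vector $e_0$. Put

$$\operatorname{lift}(w,t)=\frac{(1-t,\;2w)}{1+t}.$$

At this point the quadratic form $1\oplus A$ has the value

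$$1+\frac{4\,(w^TAw-t)}{(1+t)^2}. \tag{2.1}$$

Now let an instance depend rationally on real parameters $y$, and count its computation from $y$ as the first part of a run. Fix $y_0$ and the random bits. The arithmetic operations of the run on $y_0$ form a straight-line program. We execute this program on formal fractions, without cancelling. Its $i$-th value becomes $F_i/H_i$, where $F_i$ and $H_i$ are polynomials in $y$ of degree at most $2^i$, and $H_i(y_0)\ne0$. These polynomials are computed without division, by at most four operations per step.

Call step $i$ *critical* if $F_i(y_0)=0$ but $F_i$ is not the zero polynomial.

**Lemma 2** *Suppose that the algorithm must answer "inside" for some parameters arbitrarily close to $y_0$, and "outside" for others. Then every finite run on $y_0$ has a critical step.*

**Proof.** Otherwise each value is either nonzero at $y_0$ or identically zero. Then, with the same random bits, all nearby parameters give the same signs and the same answer. □

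## 3 The Lower Bound

**The instances.** Let $\mathcal V\subset\mathbb R^r$, $r\ge2$, consist of the unit vectors $e_1,\dots,e_r$ and some of the sums $e_i+e_j$, $i<j$. The parameters are $y=(c,w,t)$, with $c\in\mathbb R^{\mathcal V}$, $w\in\mathbb R^r$ and $t\in\mathbb R$. The set $P$ consists of $\pm e_0$ and the points

$$\frac{(\pm(1-c_v),\;\pm2v)}{1+c_v},\qquad v\in\mathcal V,$$

with all choices of signs, and $q=\operatorname{lift}(w,t)$. After padding to a dimension $d>r$, there are at most $2d^2$ points.

For $\lambda\in\mathbb R^{\mathcal V}$ put $K=\sum_v\lambda_vvv^T$, and define the rational map

$$\varphi(\lambda,w)=\Big((v^TK^{-1}v)_{v\in\mathcal V},\ w,\ w^TK^{-1}w\Big).$$

Let $\mathcal B$ be the box in which $w\in[1,2]^r$, $\lambda_v\in[1,1+r^{-3}]$ for unit vectors $v$, and $\lambda_v\in[0,r^{-3}]$ for sums $v$.

**Lemma 3** *Let $y=\varphi(\lambda,w)$ with $(\lambda,w)\in\mathcal B$. Then $q$ lies on the boundary of $E(P)$. A slight increase of $t$ moves it inside, and a slight decrease moves it outside.*

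**Proof.** By (2.1), it suffices to show that $1\oplus K^{-1}$ describes $E(P)$, and all points of $P$ lie on the boundary of this ellipsoid. Give each of the four points of $v$ the weight $\lambda_v(1+c_v)^2/16$. Their weighted outer products add up to

$$\Big(\tfrac14\sum_v\lambda_v(1-c_v)^2\Big)\oplus K .$$

The eigenvalues of $K$ lie in $[1,1+2r^{-2}]$. So $|1-c_v|\le2r^{-2}$ for unit vectors and $|1-c_v|\le1$ for sums. Hence $\sum_v\lambda_v(1-c_v)^2\le8r^{-3}+r^{-1}\le4$. A nonnegative weight on $e_0$ completes the sum to $1\oplus K$, and Lemma 1 applies. □

These boundary instances have a parametrization of low degree, so short rational ones are plentiful. Yet they satisfy no equation of low degree, as we shall prove in the next section:

**Lemma 4** *For $k\ge1$ and $r=6(2k+1)$, the set $\mathcal V$ can be chosen so that every nonzero polynomial $F(c,w,t)$ with $F\circ\varphi\equiv0$ has degree at least $2^{3k^2}$ in $t$.*

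We also need that a function of high degree produces long numbers on short arguments, however its coefficients are chosen. The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

**Lemma 5** *Let $f\in\mathbb Q(x)$ have degree $\Delta\ge1$, and let $|f|\le1$ on the complex disk $|x|\le(2\Delta)^{21}$. Then one of $f(1),\dots,f(2\Delta)$ has size at least $\Delta/2$.*

**Proof.** Consider the square matrix with rows $x=1,\dots,2\Delta$ and columns $x^j$ and $x^jf(x)$, $0\le j<\Delta$. Write $f=F/H$ in lowest terms. A dependence among the columns gives polynomials $U,V$ of degree below $\Delta$ such that $UH+VF$ has $2\Delta$ roots, and so vanishes identically. Then $F$ divides $U$ and $H$ divides $V$, which forces $U=V=0$. Thus the determinant $D$ is nonzero. Multiplied by the denominators of $f(1),\dots,f(2\Delta)$, it becomes an integer.

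Write $f=f_0+f_1$, where $f_0$ is the Taylor polynomial of degree $\lfloor\Delta/2\rfloor$ at $0$. Cauchy's estimates give $|f_1(x)|\le2(2\Delta)^{-10\Delta}$ for $|x|\le2\Delta$. For $j<\Delta/2$, the polynomial $x^jf_0$ has degree below $\Delta$, so we may replace the column $x^jf$ by $x^jf_1$. Now all entries are at most $(2\Delta)^\Delta$ in absolute value, and in at least $\Delta/2$ columns they are at most $(2\Delta)^{\Delta-10\Delta}$. Therefore

$$|D|\le(2\Delta)^{2\Delta+2\Delta^2-5\Delta^2}\le2^{-\Delta^2}.$$

So the product of the $2\Delta$ denominators is at least $2^{\Delta^2}$. □

Now consider an algorithm for rational instances in dimension $d$. Suppose that, whenever all coordinates have size at most $L$, it performs an expected number of at most $TL^\alpha$ operations, and all numbers in all its runs have size at most $SL^\beta$. Here $T,S\ge1$, and $0\le\alpha<1$ and $\beta\ge1$ are constants, on which the $O$-notation may depend.

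Take $\mathcal V$ from Lemma 4, with the largest $k$ for which $r<d$. We regard the algorithm as working on $y$. This replaces $T$ by some $T'=O(d^3T)$, and $S$ by some $S'=O(S)$.

**A short generic input.** Let $\tau\ge d^2$ be an integer. There are $2^{O(\tau\log\tau)}$ straight-line programs of length at most $\tau$ in the variables $y$. Consider all their formal numerators $F$ with $F\circ\varphi\not\equiv0$. For each of them, $(\det K)^{\deg F}\,(F\circ\varphi)$ is a nonzero polynomial in $(\lambda,w)$ of degree at most $(r+1)2^\tau$.

The product of all these polynomials has degree $2^{O(\tau\log\tau)}$. So it is nonzero at some point of $\mathcal B$ whose coordinates have a common denominator $2^{O(\tau\log\tau)}$. Let $y_0=(c_0,w_0,t_0)$ be the image of that point under $\varphi$. By Cramer's rule its coordinates have size at most $L_0=O(d\,\tau\log\tau)$. By construction, for all programs of length at most $\tau$,

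$$F_i(y_0)=0\quad\text{implies}\quad F_i\circ\varphi\equiv0 . \tag{3.1}$$

Since $\alpha<1$, we can choose $\tau=(dT)^{O(1)}$ so that $T'L_0^\alpha\le\tau$. Fix random bits for which the run on $y_0$ has at most $\tau$ steps. By Lemmas 2 and 3 this run has a critical step; let $i$ be the first one.

Write $F_i/H_i=F/H$ in lowest terms. We have $FH_i=F_iH$ and $H_i\circ\varphi\not\equiv0$. So (3.1) gives $F\circ\varphi\equiv0$, and by Lemma 4 the degree of $F$ in $t$ is at least $2^{3k^2}$.

**Perturbing the input.** Put $\sigma=\lceil S'L_0^\beta\rceil$. Every nonzero value of the run on $y_0$ has absolute value between $2^{-\sigma}$ and $2^\sigma$. Suppose the operands of a step are changed by at most $\epsilon\le2^{-\sigma-1}$. Then the result changes by at most $2^{3\sigma+2}\epsilon$, the worst case being a division. Put

$$\eta=2^{-(3\sigma+3)(\tau+1)} .$$

By induction, changing each coordinate of $y_0$ by a complex number of modulus at most $\eta$ changes each value of the program by less than $2^{-\sigma-1}$. In this neighborhood of $y_0$, therefore, no division by zero occurs, and $|F/H|\le1$. Moreover, on every rational point of the neighborhood the algorithm takes the same branches up to step $i$, where it computes $F/H$.

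Multiply the leading coefficient of $F$ by the resultant of $F$ and $H$, both taken with respect to $t$. The product is a nonzero polynomial in $(c,w)$ of degree below $2^{2\tau+2}$. Hence it is nonzero at some $(c_1,w_1)$ obtained by shifting each coordinate of $(c_0,w_0)$ by $j\eta\,2^{-2\tau-2}$, with an integer $0\le j<2^{2\tau+2}$. The function

$$f(x)=(F/H)\big(c_1,\ w_1,\ t_0+\eta\,2^{-21(\tau+1)}x\big)$$

then has a degree $\Delta$ with $2^{3k^2}\le\Delta\le2^\tau$, and it satisfies the hypothesis of Lemma 5.

The algorithm computes each of $f(1),\dots,f(2\Delta)$ on an input of size $O(L_0+\sigma\tau)$. Consequently

$$2^{3k^2-1}\le S'\cdot O(L_0+\sigma\tau)^\beta=(dTS)^{O(1)} .$$

As $k=d/12-O(1)$, we have proved, subject to Lemma 4:

**Theorem 6** *For all $0\le\alpha<1$ and $\beta\ge1$ there is a $\gamma>0$ such that the following holds for all sufficiently large $d$. Let $T,S\ge1$. Suppose that, for every $L$, an algorithm in the model of Section 2 solves all rational instances in dimension $d$ with coordinates of size at most $L$, using an expected number of at most $TL^\alpha$ operations and only numbers of size at most $SL^\beta$. Then $TS\ge2^{\gamma d^2}$.* □

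**Corollary 7** *In this model, no strongly polynomial algorithm finds a basis of the smallest enclosing ellipsoid. Neither does any algorithm which, on $2d^2$ points, uses expected $2^{o(d^2)}$ operations and numbers of size $2^{o(d^2)}L^{O(1)}$.* □

## 4 Bounding the Degree

For the *proof of Lemma* 4 we are free to leave the positive definite matrices, since $F\circ\varphi\equiv0$ is an identity of rational functions. We shall find many indefinite matrices $K$ which give the same $c$.

**A determinant with many critical points.** Take three layers of vertices, each indexed by $-k,\dots,k$. For each integer triple $(i,j,l)$ in this range with $i+j+l=0$, draw a *designated* directed triangle through vertex $i$ of the first layer, $j$ of the second and $l$ of the third. There are $m=3k^2+3k+1$ such triangles, and they share no arc. We call their arcs *forward*.

Put $B=7k^2$. As in [Str], a forward arc from index $i$ to index $j$ gets the weight $\omega=B+i^2+2ij$. We also add the reversed, *backward* arc, with weight $3B-\omega$. Forward arcs weigh at least $4k^2$, and backward arcs at least $8k^2$.

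Consider a directed cycle with $f$ forward and $b$ backward arcs. The number $f+2b$ is divisible by $3$, and there are three cases.

- If $f+2b\ge6$, the weight is at least $24k^2>3B$.
- If $f=b=1$, the weight is exactly $3B$.
- If $f=3$ and $b=0$, the weight is $3B+(i+j+l)^2$, which equals $3B$ exactly for the designated triangles.

Let $M(z)$ be the matrix indexed by the vertices which has $1$ on the diagonal, $\varepsilon^{\omega}z_a$ at each forward arc $a$ of weight $\omega$, $\varepsilon^{3B-\omega}$ at its reverse, and $0$ elsewhere. Expanding the determinant over collections of disjoint cycles, we obtain

$$\det M(z)=1+\varepsilon^{3B}\Big(\sum(z_az_{a'}z_{a''}-z_a-z_{a'}-z_{a''})+\varepsilon R(\varepsilon,z)\Big).$$

Here $R$ is a polynomial, and the sum runs over the designated triangles $\{a,a',a''\}$.

Each summand has the two critical points $\pm(1,1,1)$, where its Hessian has determinant $\pm2$. The summands have disjoint variables. So, by the implicit function theorem, for a small fixed $\varepsilon>0$ the function $\det M$ has $2^m$ nondegenerate critical points at which it does not vanish.

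**Counting preimages.** Put

$$A(z)=\begin{pmatrix}0&M(z)\\M(z)^T&0\end{pmatrix},$$

a symmetric matrix of order $r=6(2k+1)$. Let $\mathcal V$ contain $e_i+e_j$ whenever position $(i,j)$ holds no variable. The space $\mathcal L$ spanned by the matrices $vv^T$, $v\in\mathcal V$, consists of the symmetric matrices which vanish at the positions of the variables. The matrices $A(z)$ form a translate of $\mathcal L^\perp$, so they all give the same vector $c^*=(v^TA(z)v)_v$.

Our $2^m$ points are nondegenerate critical points of $\log|\det A(z)|=2\log|\det M(z)|$. At each of them, the vanishing of the gradient says that $K=A^{-1}$ lies in $\mathcal L$. Nondegeneracy says that no nonzero $Z\in\mathcal L^\perp$ satisfies $KZK\in\mathcal L$.

Consider the map $K\mapsto(v^TK^{-1}v)_v$ on $\mathcal L$. A matrix $X\in\mathcal L$ is in the kernel of its differential exactly when $AXA\in\mathcal L^\perp$. Taking $Z=AXA$, we see that the differential is invertible at each of our $2^m$ matrices. Hence every $c$ near $c^*$ has at least $2^m$ preimages $K$.

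Choose such a $c$ for which the leading coefficient of $F$ in $t$ does not vanish identically in $w$. Then choose $w$ so that this coefficient is nonzero and the $2^m$ numbers $w^TK^{-1}w$ are distinct. These numbers are roots of the nonzero polynomial $F(c,w,\cdot)$, which proves Lemma 4. □

## 5 The Unit Cost Model

The *$\tau$-conjecture* [ShS] states that there is a constant $C$ with the following property. A nonzero polynomial in $\mathbb Z[s]$ which is computed from $1$ and $s$ by $\tau$ additions, subtractions and multiplications has at most $(1+\tau)^C$ distinct integer roots.

To use it we need more than a large degree: the conjugates of the optimum must be explicit. We shall construct an ellipsoid whose matrix contains, exactly, one root of each of $d^{2-o(1)}$ independent cubic equations. We work with complex matrices and the real inner product $\langle U,U'\rangle=\operatorname{Re}\operatorname{tr}(U^*U')$.

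We build two fields $\mathbb F\subseteq\Omega$ of complex numbers, both starting as $\mathbb Q(\mathrm i)$. The input will lie in $\mathbb F$. We shall often *adjoin* a number $\xi$ from a real interval, or from an arc of a circle $|\xi|^2=\omega$ with $0<\omega\in\mathbb F$. This means that we choose $\xi$ transcendental over the current, countable field $\Omega$ and add it to both fields. Since $\bar\xi$ equals $\xi$ or $\omega/\xi$, the field $\mathbb F$ stays closed under conjugation.

**The graph.** By Behrend's theorem [Beh], there is a set $Z$ of $h\,e^{-O(\sqrt{\log h})}$ positive integers below $h/2$ without a three-term arithmetic progression. Following [RuS], take three copies of $\mathbb Z_h$, and for $x\in\mathbb Z_h$ and $z\in Z$ draw the triangle $x,\ x+z,\ x+2z$ through them.

The graph has $k=3h$ vertices and is regular of degree $2|Z|$. It contains no other triangles, so each edge lies in exactly one triangle. The number of triangles is

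$$m=k^2e^{-O(\sqrt{\log k})} .$$

We orient each triangle cyclically. We label the vertices by distinct strings of $\ell=\lceil\log_2k\rceil$ bits, and let $D_j$ be the diagonal matrix with entries $\pm1$ according to the $j$-th bit.

**Scales.** Adjoin a small real $\theta>0$; how small will depend on $k$ only. Put $\theta_j=\theta^{j+1}$ for $0\le j<\ell$, and

$$p_0=2|Z|+\tfrac14,\qquad p_j=2p_{j-1}+\theta_{j-1}^{-2}\quad(1\le j\le\ell),$$

$$\theta_\ell=\frac{2\theta^{\ell+1}}{1-p_\ell\theta^{2\ell+2}},\qquad \sigma=\frac{1+p_\ell\theta^{2\ell+2}}{1-p_\ell\theta^{2\ell+2}},\qquad \gamma=\frac{\theta_\ell^2}{1+\sigma},\qquad \Lambda=\frac{2}{\gamma^2}\sum_{j=0}^\ell\theta_j^2 .$$

Then $\sigma^2=1+\theta_\ell^2p_\ell$. Since $p_\ell=O(\theta^{-2\ell})$ for fixed $k$, all $\theta_j$ and all ratios $\theta_j/\theta_{j-1}$ tend to $0$ with $\theta$.

**The cubics.** For each triangle $e$ in turn, choose a point $u$ of the unit circle and a large real $R$, algebraically independent over $\Omega$. Put

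$$\zeta_e=u^{-2},\qquad \zeta_e'=Ru,\qquad \zeta_e''=u/R,\qquad a_e=\zeta_e+\zeta_e'+\zeta_e'' .$$

The three numbers $\zeta_e,\zeta'_e,\zeta''_e$ are the roots of $x^3-a_ex^2+\bar a_ex-1$. We add $\zeta_e$ and $\zeta_e'$, which are algebraically independent, to $\Omega$. We add $a_e$ and $\bar a_e$ to $\mathbb F$. As $|\zeta_e|=1$,

$$\zeta_e^2-\bar\zeta_e=a_e\zeta_e-\bar a_e . \tag{5.1}$$

Next adjoin $\kappa_e$, and define $b_e\in\mathbb F$, so that

$$|\kappa_e|^2=|a_e|^2-\Lambda,\qquad \kappa_e\bar b_e=a_e^2 . \tag{5.2}$$

If $R$ is large enough and $\kappa_e$ is close enough to $a_e\sqrt{1-\Lambda/|a_e|^2}$, then $\kappa_e-a_e$ and $b_e-\bar a_e$ are as small as we like. By (5.1) we may thus assume $|\kappa_e\zeta_e-b_e|\le3$.

Let $X$ be the Hermitian $k\times k$ matrix with $-\frac12$ on the diagonal, with $X_{uv}=\zeta_e$ and $X_{vu}=\bar\zeta_e$ for each arc $(u,v)$ of a triangle $e$, and with zeros elsewhere. The diagonal entries of $X^2$ equal $p_0$. The ends of an arc $(u,v)$ of $e$ have just one common neighbor, so

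$$(X^2)_{vu}=\zeta_e^2-\bar\zeta_e=a_e\zeta_e-\bar a_e . \tag{5.3}$$

**Squaring a matrix.** The next step makes $X^2$ appear inside a matrix whose inverse we can write down. For $j=0,\dots,\ell$, let $V_j$ consist of the following blocks, stacked vertically:

$$\theta_jX,\quad \frac{\theta_j}{\theta_0}R_0D_1,\quad\dots,\quad\frac{\theta_j}{\theta_{j-1}}R_{j-1}D_j .$$

Here, recursively, $R_j=(I+V_j^*V_j)^{1/2}$. We also put $Q_j=(I+V_jV_j^*)^{1/2}$.

**Lemma 8** *The diagonal entries of $R_j^2$ and $Q_j^2$ lie in $\mathbb Q(\theta)$. The upper left $k\times k$ block of $Q_\ell$ is $I+\gamma X^2$.*

**Proof.** Let $\Pi_j=V_j^*V_j/\theta_j^2$. Then $\Pi_0=X^2$, and

$$\Pi_j=\Pi_{j-1}+D_j\Pi_{j-1}D_j+\theta_{j-1}^{-2}I .$$

So all diagonal entries of $\Pi_j$ equal $p_j$, and those of $R_j^2$ equal $1+\theta_j^2p_j$. The diagonal blocks of $V_jV_j^*$ are $\theta_j^2X^2$ and $(\theta_j/\theta_i)^2R_i^2$, $i<j$. This gives the first claim.

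The recurrence also shows that $(\Pi_j)_{uv}=0$ whenever $u$ and $v$ differ in one of the first $j$ bits. Hence $V_\ell^*V_\ell=(\sigma^2-1)I$. By squaring one checks that $Q_\ell=I+V_\ell V_\ell^*/(1+\sigma)$. □

By (5.3), for each arc $(u,v)$ of $e$ the matrix $Q_\ell$ has the entry $\gamma(a_e\zeta_e-\bar a_e)$ at position $(v,u)$ of its upper left block. We call these entries and their mirror images *special*. Let $N$ be the Hermitian matrix obtained from $Q_\ell$ by changing them to $\gamma(\kappa_e\zeta_e-b_e)$ and its conjugate. By (5.2),

$$|\kappa_e\zeta_e-b_e|^2-|a_e\zeta_e-\bar a_e|^2=|\kappa_e|^2+|b_e|^2-2|a_e|^2\in\mathbb F .$$

So the diagonal of $N^2$ lies in $\mathbb F$ as well.

**The matrix of the ellipsoid.** We use positive definite blocks of two kinds:

$$B_j=\begin{pmatrix}Q_j&V_j\\V_j^*&R_j\end{pmatrix},\qquad C(M,\mu)=\begin{pmatrix}I&M\\M&M^2+I/\mu\end{pmatrix},$$

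where $M$ is Hermitian and $\mu>0$. Since $Q_jV_j=V_jR_j$, their inverses are

$$B_j^{-1}=\begin{pmatrix}Q_j&-V_j\\-V_j^*&R_j\end{pmatrix},\qquad C(M,\mu)^{-1}=\begin{pmatrix}I+\mu M^2&-\mu M\\-\mu M&\mu I\end{pmatrix}. \tag{5.4}$$

Put $\mu_j=\frac12-\sum_{i>j}(\theta_i/\theta_j)^2$, which is positive for small $\theta$. Let $A$ be the direct sum of

$$B_j\ \text{ and }\ C(R_j,\mu_j)\quad(0\le j\le\ell),\qquad C(Q_j,\tfrac12)\quad(0\le j<\ell),\qquad C(N,\tfrac12).$$

Its order is $r=O(k\ell^2)$.

We embed $A$ in a real affine space $\mathcal A$ of Hermitian matrices. To do so, we regard the following as independent variables:

- the complex numbers $\zeta_e$;
- the entries of the Hermitian matrices $R_j$ and $Q_j$, except for the special entries;
- the off-diagonal entries of the lower right corner of each block $C$.

The matrices $X$, $V_j$ and $N$, and the special entries, depend affinely on these variables and their conjugates, through the formulas above. All other entries keep the values they have in $A$. These values lie in $\mathbb F$, by Lemma 8 and the remark on $N^2$. So $\mathcal A$ is defined over $\mathbb F$.

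Let $\mathcal L$ be the space of Hermitian matrices orthogonal to all directions of $\mathcal A$.

**Lemma 9** $A^{-1}\in\mathcal L$.

**Proof.** Let a dot denote variation along a direction of $\mathcal A$. By (5.4), the block $B_j$ contributes

$$\langle Q_j,\dot Q_j\rangle+\langle R_j,\dot R_j\rangle-2\theta_j^2\langle X,\dot X\rangle-2\sum_{i<j}(\theta_j/\theta_i)^2\langle R_i,\dot R_i\rangle$$

to $\langle A^{-1},\dot A\rangle$. A block $C(M,\mu)$ contributes $-2\mu\langle M,\dot M\rangle$, because the diagonal of its lower right corner is fixed. In the sum, the terms with $R_j$ cancel by the choice of $\mu_j$, and the terms with $Q_j$, $j<\ell$, cancel too. What remains is

$$\langle Q_\ell,\dot Q_\ell\rangle-\langle N,\dot N\rangle-\gamma^2\Lambda\langle X,\dot X\rangle .$$

The matrices $Q_\ell$ and $N$ differ only in the special entries, and each triangle accounts for six positions. So this expression equals

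$$6\gamma^2\sum_e\operatorname{Re}\Big[\Big(\big(|a_e|^2-|\kappa_e|^2-\Lambda\big)\bar\zeta_e-a_e^2+\kappa_e\bar b_e\Big)\dot\zeta_e\Big],$$

which is zero by (5.2). □

Thus $A$ maximizes the determinant among the positive definite matrices in $\mathcal A$. It remains to replace these linear conditions by points.

**Lemma 10** *There are $\rho=O(\ell^2)$ and, after further adjunctions, a set $P=-P$ of $O(k^2\ell^8)$ points in $\mathbb C^{r\times\rho}\cong\mathbb R^{2r\rho}$ such that*

$$E(P)=\{x:\operatorname{tr}(x^*Ax)\le1\}.$$

*The real coordinates of the points lie in $\mathbb F$, and they can be computed from the generators of $\Omega$ by $k^{O(1)}$ field operations.*

**Proof.** The matrix $A$ is composed of $k\times k$ blocks, so each of its indices belongs to a vertex. Each vertex owns $O(\ell^2)$ indices. Call a set of vertices a *class* if it is a triangle or a nonadjacent pair. Any two distinct vertices lie in exactly one class.

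For a vertex $u$, let $K_u$ keep the entries of $A^{-1}$ both of whose indices belong to $u$, and be zero elsewhere. For a class $J$, let $K_J$ keep the entries whose indices belong to two different vertices of $J$. This partitions the positions, and each variable of $\mathcal A$ occurs in only one part. By Lemma 9, therefore, all $K_u$ and $K_J$ lie in $\mathcal L$.

If $u$ lies in $n_u$ classes, then

$$A^{-1}=\sum_JH_J,\qquad\text{where}\quad H_J=K_J+\sum_{u\in J}K_u/n_u .$$

Let $\theta\to0$. Then $V_j\to0$, $\mu_j\to\frac12$, and $Q_j,R_j,N\to I$, uniformly in the choice of the cubics and of the $\kappa_e$. By (5.4), $K_J\to0$, while $K_u$ tends to a matrix which is positive definite on the indices of $u$. So for small $\theta$ each $H_J$ is positive definite on the indices of $J$. Let $\rho=O(\ell^2)$ be a power of two which bounds the number of these indices.

The matrices in $\mathcal L$ supported on the indices of $J$ form a real vector space $\mathcal L_J$ of dimension at most $\rho^2$. Gaussian elimination gives a basis of it over $\mathbb F$. We choose a second basis, consisting of matrices positive definite on these indices, which has $H_J$ in the interior of its cone. This is a nonempty open condition, so we can adjoin the real coefficients of the second basis with respect to the first.

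For each matrix $Y$ of the second basis, the number $\langle Y,A\rangle$ is positive. It lies in $\mathbb F$, since $\langle Y,\cdot\rangle$ is constant on $\mathcal A$. We scale $Y$ so that $\langle Y,A\rangle=1$. Then $A^{-1}$ is a positive combination of the matrices $Y$ of all classes.

By symmetric elimination, write $Y=\sum_j\omega_ju_ju_j^*$ over $\mathbb F$, with at most $\rho$ terms and $\omega_j>0$. Adjoin $\xi_j$ with $|\xi_j|^2=\omega_j$, and put $g_j=\xi_ju_j$. After adding zero vectors we have $Y=\sum_{j\in\mathbb Z_\rho}g_jg_j^*$. Put into $P$ the $4\rho^2$ points

$$p=\iota\,(\chi_1g_{1+s},\ \dots,\ \chi_\rho g_{\rho+s}),$$

where $\iota\in\{\pm1,\pm\mathrm i\}$, $s\in\mathbb Z_\rho$, and $\chi$ is a row of a Hadamard matrix of order $\rho$. Each of them satisfies $\operatorname{tr}(p^*Ap)=\langle Y,A\rangle=1$. By orthogonality of the Hadamard matrix,

$$\sum_p\langle p,x\rangle^2=2\rho\,\operatorname{tr}(x^*Yx).$$

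So the form $\operatorname{tr}(x^*A^{-1}x)$ is a positive combination of the forms $\langle p,x\rangle^2$, $p\in P$, and Lemma 1 applies.

There are at most $k^2$ classes, which bounds the number of points. The data of $\mathcal A$ were given by explicit formulas, and we have applied only linear algebra to them. Carrying the conjugate of each number along, we need $k^{O(1)}$ operations in all. □

**Extracting a polynomial.** Given a large $d$, take $k=\Theta(d/\log^4d)$ with a small enough constant. Then $2r\rho<d$, and $P$, padded to dimension $d$, has fewer than $2d^2$ points. One of the new coordinates serves as $e_0$.

Let $w\in\mathbb C^{r\times\rho}$ have ones in its first column at the first $k$ indices of $B_\ell$, and zeros elsewhere. By Lemma 8, $\operatorname{tr}(w^*Aw)=k+\gamma\psi$, where

$$\psi=\sum_u\Big(\sum_{e\ni u}(\zeta_e+\zeta_e^{-1})-\frac12\Big)^2 .$$

We take $q=\operatorname{lift}(w,\,k+\gamma t)$, with $t$ as the only parameter. By (2.1), $q$ crosses the boundary of $E(P)$ at $t=\psi$.

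Suppose an algorithm solves this instance with an expected number of at most $T\ge1$ operations. Fix random bits for which the run at $t=\psi$ is no longer than that. Lemma 2 gives a nonzero polynomial $F\in\mathbb F[t]$ with $F(\psi)=0$. It is computed without division from $t$, $\gamma$ and the coordinates of $P$, by $O(T+d^3)$ operations.

We have $\Omega=\mathbb Q(\mathrm i)(y)$, where $y$ now denotes the list of all $\zeta_e$, $\zeta_e'$ and adjoined numbers. These $d^{O(1)}$ generators are algebraically independent. For each $e$, the substitution

$$\zeta_e\mapsto\zeta_e',\qquad \zeta_e'\mapsto\zeta_e''=1/(\zeta_e\zeta_e')$$

defines an automorphism of $\Omega$. It permutes the three roots cyclically and fixes the other generators, so it fixes $\mathbb F$ pointwise. Hence $F$ vanishes at all $3^m$ expressions obtained from $\psi$ by choosing one root of each cubic.

These expressions are distinct Laurent polynomials in $y$. Indeed, let $\zeta$ be the root chosen for $e$, and put $x=\zeta+\zeta^{-1}$. The nonconstant monomials which involve only the generators of $e$ are those of $3x^2-3x$, and they determine the choice. After multiplication by $\nu=4\prod_e(\zeta_e\zeta_e')^2$, all $3^m$ expressions become polynomials in $\mathbb Z[y]$ of degree $O(m)$.

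Substitute $t=s/\nu$, and execute the programs for the coordinates and for $F$ on formal fractions. The final numerator is $F(s/\nu)$ times a nonzero element of $\Omega$. Write it as $G_1+\mathrm iG_2$ with $G_1,G_2\in\mathbb Z[y,s]$. Both parts are computed from $1$, $y$ and $s$, without division, by $\tau=O(T)+d^{O(1)}$ operations. Both vanish when $s$ is any of our $3^m$ polynomials in $\mathbb Z[y]$, and at least one of them, call it $G$, is nonzero.

Finally, multiply a nonzero coefficient of $G$, as a polynomial in $s$, by all differences of the $3^m$ roots. The product is a nonzero polynomial in $y$ of degree $2^{O(\tau+m)}$. So it is nonzero at an integer point $y^*$ with coordinates of $O(\tau+m)$ bits. Each coordinate can be computed from $1$ in $O(\tau+m)$ steps. The polynomial $G(y^*,s)$ is nonzero and has at least $3^m$ distinct integer roots. We have shown:

**Theorem 11** *Suppose that an algorithm in the model of Section 2 solves all real instances in a sufficiently large dimension $d$ with an expected number of at most $T$ operations. Then some nonzero polynomial in $\mathbb Z[s]$ with at least $3^m$ distinct integer roots, where $m=d^2e^{-O(\sqrt{\log d})}$, can be computed from $1$ and $s$ by $Td^{O(1)}$ additions, subtractions and multiplications. Consequently, if the $\tau$-conjecture holds, then*

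$$T\ge\exp\!\big(d^2e^{-O(\sqrt{\log d})}\big)=2^{d^{2-o(1)}} .\qquad\square$$

**Upper bound.** For comparison we quantify the general method mentioned in [MSW]. By John's criterion [Joh, Bal], $E(P)=\{x:(x-z)^TA(x-z)\le1\}$, with $A$ symmetric, exactly when this set contains $P$ and there are weights $\lambda_p\ge0$, supported on its boundary, with

$$\sum_p\lambda_p(p-z)=0,\qquad A\sum_p\lambda_p(p-z)(p-z)^T=I .$$

Add the condition that $q$ lies in this set, introduce squared slack variables, and sum the squares of all equations. An instance becomes a single equation of bounded degree in $O(d^2)$ real unknowns. Renegar's algorithm [Ren] decides the solvability of an equation of degree $D$ in $N$ unknowns with $D^{O(N)}$ operations. So $2^{O(d^2)}$ operations suffice, and the exponent $2$ in Theorem 11 cannot be raised.

**Largest ellipsoid in a polytope.** All sets $P$ in our proofs are centrally symmetric. For such a set, the largest ellipsoid in the polytope $\{x:\langle p,x\rangle\le1\text{ for all }p\in P\}$ is the polar of $E(P)$. The halfspace $\langle q,x\rangle\le1$ contains this ellipsoid exactly when $q\in E(P)$, and contains it in its interior exactly when $q$ is interior to $E(P)$. This settles another example from the list in [MSW] in the same way:

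**Corollary 12** *Theorems 6 and 11 hold, under the same assumptions, for deciding whether a halfspace contains the largest ellipsoid inscribed in a polytope given by fewer than $2d^2$ halfspaces in $d$-space.* □

## 6 Discussion

The framework of LP-type problems separates the number of primitive operations from their cost. For ellipsoids the number is subexponential in the combinatorial dimension. We have shown that the cost is not: unconditionally if the size of the numbers is taken into account, and under the $\tau$-conjecture if it is not. The difficulty lies entirely in exactness, as the hard instances have $q$ on the boundary or very close to it.

Neither theorem covers machines with root extraction or rounding. Theorem 6 also uses that numerators and denominators are hidden, and it says nothing about Turing machines. It would be interesting to know whether square roots help. We also do not know whether the $o(1)$ in Theorem 11 can be removed. Most of that loss comes from the graphs of [RuS], which Section 4 avoids by a degeneration, at the price of roots that are no longer explicit.
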